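\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Favouring the Better Arm in Pure Exploration\\ with General Reward Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a player with a limited budget can favour the better arms on every instance, when the reward of an arm depends on its whole distribution. For means, one pull suffices. For quantiles, distance to a target and distance to Gaussianity, we show that a random budget $N$ allows the player to beat a random guess on every instance if and only if $\sum_n n^{-3/2}\sqrt{\log(1/\Pr[N>n])}<\infty$. On a finite support, we show that the rewards which can be compared like means with a fixed budget are functions of a ratio of two polynomials. We then determine the cost in pulls. Racing can be made never worse than guessing at a constant-factor cost. In contrast, giving equal chances to equally good arms raises the complexity of finding an $\epsilon$-optimal arm among $m$ to $\Theta(m^2\epsilon^{-2}\log(1/\delta))$ for small $\delta$, already for distributions on three points.
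\end{abstract}

\section{Introduction}

In a pure exploration bandit problem, a player samples $m$ unknown distributions $D_1,\dots,D_m$ and then names one of them. Wang and Chen \cite{WC} let the reward of an arm be a known functional $H(D_i)$, such as a quantile or minus the total variation distance to a target. They point out that such a reward may have no unbiased estimator, and they show that racing and LUCB still work when the bias is absorbed into the confidence radius. These guarantees apply once the number of pulls is large enough to resolve the gaps. Before that point, the bias may exceed a gap and steer the player toward the worse arm.

Can a player with a limited budget be sure to favour the better arms, however small the gaps are? For means of $[0,1]$-valued arms this is easy. Pull a random arm once, keep it with probability equal to the observation, and otherwise guess. Better arms are then strictly more likely to be chosen, and tied arms are equally likely. For general rewards we prove the following.

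\begin{enumerate}
\item \emph{Fixed budgets.} Take two arms with finite support and a reward with connected level sets. An advantage proportional to the gap is possible exactly when $H$ is an increasing Lipschitz function of a ratio of two polynomials (Theorem~\ref{T:fixed}).

\item \emph{Random budgets.} In all three applications of \cite{WC}, a budget $N$ allows the player to beat guessing on every instance if and only if
\[
J(N):=\sum_{n\ge1}n^{-3/2}\sqrt{\log\frac1{\Pr[N>n]}}<\infty .
\]
The condition is sufficient for every reward in their framework (Theorem~\ref{T:random}). Thus a tail $\exp(-n/\log^{\alpha}n)$ works exactly when $\alpha>2$.

\item \emph{Never doing worse than guessing is cheap.} A variant of racing has a recommendation whose reward increases stochastically from phase to phase on every instance. It keeps the racing bound of \cite{WC} up to a constant (Proposition~\ref{P:race}).

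\item \emph{Treating ties equally costs a factor $m$.} For the distance to a target on three points and $\delta\le(2m)^{-3}$, an order-preserving policy needs $\Theta(m^2\epsilon^{-2}\log(1/\delta))$ pulls to find an $\epsilon$-optimal arm (Theorem~\ref{T:pac}). The lower bound holds even if ties are only treated approximately equally. For means the complexity is linear in $m$.
\end{enumerate}

The difference from the classical model lies in the shape of the set of ties. For means it is a hyperplane. For a general reward it has corners, so a line can run inside it for a while and then leave it. Along such a line, selection probabilities are close to polynomials with controlled growth. A policy that is indifferent before the corner must therefore stay almost indifferent for some distance after it.

\subsection{Related works}

Racing goes back to \cite{MM,EMM}, and best-arm identification for functionals is studied in \cite{TY,WC}. Asking better populations to be selected more often is classical in ranking and selection \cite{Gupta}. Joseph et al.\ \cite{JKMR} impose such an ordering in every round, conditionally on the history. Their requirement is costly even for means, whereas ours is unconditional and is free for means. The chain of nearly tied arms in Theorem~\ref{T:pac} resembles their construction. Learners whose risk never increases are built in \cite{BDK} for classification.

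The closest work concerns unbiased tests. Lehmann \cite{Leh} used analyticity to rule out nontrivial unbiased tests of a null hypothesis with a corner. McCormack \cite{McC} shows that a multinomial hypothesis has a fixed-sample unbiased test exactly when a polynomial separates it from the alternative, and that polytopes with interior corners fail this condition. Impossibility for a fixed budget is the two-sample form of these facts. Theorem~\ref{T:fixed} adds the structure forced by transitivity. Its bilinear case corresponds to the weighted utility of Chew and Fishburn \cite{Chew,Fish}. The use of a random sample size to escape a fixed-sample impossibility goes back to Stein \cite{Stein}.

Random sample sizes are also central to Bernoulli factories \cite{KO}, which simulate a prescribed function of the bias of a coin. There, exponential tails correspond to analytic functions \cite{NP} and polynomial tails to H\"older classes \cite{HNP}. Our threshold lies between these regimes and holds for infinite-dimensional classes. Our test combines randomized telescoping \cite{McL,RG} with the subsampling comparison between levels used in \cite{NP,LKPR}. Our lower bounds use the classical method of quasi-analyticity. Beurling's criterion \cite{Beu} for general polynomial approximation would place the threshold near $\exp(-n/\log n)$, and we use the probabilistic form of the polynomials to reach the true threshold.

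\section{Preliminaries}

\subsection{Models and definitions}

There are $m\ge2$ arms with laws $D_1,\dots,D_m$ in a known class $\Phi$, and a known reward $H:\Phi\to\R$. Ties are allowed. A policy may randomize and pull adaptively. It stops after an almost surely finite number $T$ of pulls and outputs an arm $S$. Write $\pi_i=\Pr_D[S=i]$. When the best arm $i^*$ is unique, put $\Delta_i=H(D_{i^*})-H(D_i)$ for $i\ne i^*$, and $\Delta_{i^*}=\min_{i\ne i^*}\Delta_i$.

\begin{definition}
A policy has one of the following properties if the condition holds on every instance.
\begin{itemize}
\item It \emph{beats guessing} if $\pi_{i^*}>1/m$ whenever the best arm is unique.
\item It is \emph{order-preserving} if $H(D_i)\ge H(D_j)$ implies $\pi_i\ge\pi_j$. It is \emph{strictly} order-preserving if, in addition, $H(D_i)>H(D_j)$ implies $\pi_i>\pi_j$.
\item It \emph{fits the budget} $N$, a random positive integer, if $\Pr_D[T>n]\le\Pr[N>n]$ for all $n$.
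\item It is \emph{$(\epsilon,\delta,n)$-PAC} if, with probability at least $1-\delta$, both $T\le n$ and $H(D_S)\ge\max_iH(D_i)-\epsilon$.
\end{itemize}
\end{definition}

A strictly order-preserving policy beats guessing. We rescale $H$ so that its Lipschitz constant is $1$, and we write $\hat P_n$ for the empirical law of $n$ draws from $P$. One assumption covers all the cases of \cite{WC}.

\begin{assumption}\label{A}
There is a nonincreasing function $d:(0,1]\to[1,\infty)$ with the following property. For each $b\in(0,1]$ there is a countable family $\mathcal F_b$ of measurable $[0,1]$-valued functions such that $\|\mu\|_b=\sup_{f\in\mathcal F_b}|\int f\,d\mu|$ satisfies
\begin{itemize}
\item[(i)] $|H(P)-H(Q)|\le\|P-Q\|_b+b$ for all $P,Q\in\Phi$;
\item[(ii)] $\E\|\hat P_n-P\|_b\le\sqrt{d(b)/n}$ for every $n$ and every law $P$, in $\Phi$ or not.
\end{itemize}
\end{assumption}

If $H$ is Lipschitz in the mean on $[0,1]$, take the identity function and $d=1$. For the Kolmogorov--Smirnov distance, take rational half-lines and $d=2$, by the DKW inequality. For total variation, take the unions of cells of a partition into $d$ cells. Then (ii) follows from the Cauchy--Schwarz inequality, and (i) holds for the following partitions.
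\begin{center}
\begin{tabular}{lll}
Class & Cells & $d(b)$\\\hline
finite support & points & support size\\
integers, exponential tail & points and one tail cell & $O(\log(2/b))$\\
Lipschitz density on $[0,1]$ & equal intervals & $O(1/b)$\\
Lipschitz density, exponential tails & equal intervals and one tail cell & $O(b^{-1}\log^2(2/b))$
\end{tabular}
\end{center}

Under Assumption~\ref{A}, rewards differ by at most $1$. For every law $P$ define
\[
H_b(P)=\inf_{Q\in\Phi}\{H(Q)+\|P-Q\|_b\}.
\]
This function is $1$-Lipschitz for $\|\cdot\|_b$, and $H-b\le H_b\le H$ on $\Phi$. We assume that the plug-in statistics $H_b(\hat P_n)$ are measurable. This is automatic when $\mathcal F_b$ is finite or $\Phi$ is separable.

\begin{lemma}\label{L:conc}
Suppose that $n$ draws are either i.i.d.\ from $P$, or made without replacement from a finite list with empirical law $P$. Then $\Pr[\|\hat P_n-P\|_b>\sqrt{d(b)/n}+t]\le e^{-2nt^2}$ for all $t\ge0$.
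\end{lemma}

Hence, for $\Delta\le1$, the statistic $H_{\Delta/4}(\hat P_n)$ estimates $H(P)$ within $\Delta$ with probability $1-\delta$ from $O(n_H(\delta,\Delta))$ pulls, where
\[
n_H(\delta,\Delta)=\frac{d(\Delta/4)+\log(1/\delta)}{\Delta^2}.
\]
This has the same order as the sample-size functions of \cite{WC}. Every estimate and every test below uses fresh pulls. Propositions and lemmas are proved in Appendix~\ref{App}.

\subsection{Example of a corner}

A \emph{segment} is a family $P_s=\frac{1-s}2P_{-1}+\frac{1+s}2P_1$, $s\in[-1,1]$, contained in $\Phi$.

\begin{definition}
A \emph{fork} is a pair of segments such that $H(P_s)=H(Q_s)$ for $s\le0$, this common value is strictly increasing on $[-1,0]$, and $H(P_s)>H(Q_s)$ for $s>0$.
\end{definition}

In the \emph{three-point problem}, $\Phi$ consists of all laws on $\{1,2,3\}$, the target $G$ is uniform, and $H(D)$ is minus the total variation distance from $D$ to $G$. For $h\in[1/10,1/5]$ and $t=s/20$, let
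\begin{equation}\label{E:fork}
P^h_s=G+(h-t,\,0,\,t-h),\qquad Q^h_s=G+(h-t,\,t,\,-h).
\end{equation}
Then $H(P_s^h)=-h+t$ and $H(Q_s^h)=-h+\min(t,0)$, so this is a fork. The same values result for the Kolmogorov--Smirnov distance.

\section{Algorithmic frameworks}

Assumption~\ref{A} is in force throughout this section.

\subsection{Exact test}

Let $U,V$ be disjoint nonempty sets of arms, let $M=|U|+|V|$, and put
\[
\Gamma=\min_{i\in U}H(D_i)-\max_{j\in V}H(D_j).
\]
We want a test whose false alarm probability is one known number on the whole null hypothesis $\Gamma\le0$, because a known number can be subtracted.

The parameters are $b\in(0,1]$, integers $1\le n_0\le n_1\le\cdots$, and positive numbers $q_1,q_2,\dots$ with sum $\eta<1$. Set
\[
s_l=\sqrt{\frac{d(b)}{n_l}}+\sqrt{\frac{\log(M/q_{l+1})}{2n_l}},\qquad
\sigma=\sum_{l\ge0}s_l,\qquad r_l=b+2\sum_{k\ge l}s_k,
\]
and suppose $\sigma<\infty$. Let $\hat\Gamma_l$ be $\Gamma$ with each $H(D_i)$ replaced by $H_b$ of the empirical law of the first $n_l$ observations of arm $i$. Put $Y_l=\prod_{k\le l}\I[\hat\Gamma_k>r_k]$.

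\begin{algorithm}[h]
\caption{Exact Test}\label{Alg:test}
\begin{algorithmic}[1]
\STATE Draw $L$ with $\Pr[L=0]=1-\eta$ and $\Pr[L=l]=q_l$ for $l\ge1$.
\STATE Pull each arm of $U\cup V$ exactly $n_L$ times.
\STATE If $L=0$, \textbf{return} $Z=Y_0$.
\STATE Let $W_L$ be the average of $Y_{L-1}-Y_L$ over all reorderings of each arm's observations.
\STATE \textbf{Return} $Z\sim\mathrm{Bernoulli}(1-(1-\eta)W_L/q_L)$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{P:test}
Algorithm~\ref{Alg:test} is well defined, and $\Pr[Z=1]=\eta+(1-\eta)g$ for some $g=g(D)\in[0,1]$. If $\Gamma\le0$, then $g=0$. If $\Gamma>2b+4\sigma$, then $g\ge1-2\eta$.
\end{proposition}

Write $\mathbf{Test}(U,V,\eta,\Delta)$ for the choice $b=\Delta/4$, $q_l=7\eta8^{-l}$ and $n_l=4^ln_0$. Here $\sigma=O\big(\sqrt{(d(b)+\log(M/\eta))/n_0}\big)$, so we can take $n_0=O(n_H(\eta/M,\Delta))$ with $4\sigma<\Delta/2$. Then $g\ge1-2\eta$ whenever $\Gamma\ge\Delta$, and $\E n_L\le(1+7\eta)n_0$.

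\subsection{Weighted racing framework}

Algorithm~\ref{Alg:race} maintains a recommendation law $w$. An eliminated arm gives its weight to the leader. An arm that survives its test receives a small amount from the leader, which offsets false eliminations exactly in expectation.

\begin{algorithm}[h]
\caption{Weighted Racing}\label{Alg:race}
\begin{algorithmic}[1]
\STATE \textbf{Init:} $A=[m]$ and $w_i=1/m$ for all $i$.
\FOR{$k=1,2,\dots$, as long as $|A|>1$}
\STATE Set $\eta_k=\delta/(16mk^2)$.
\STATE Estimate each arm of $A$ within $2^{-k}$ with error probability $\eta_k$. Let $\ell$ have the largest estimate.
\FOR{$i\in A\setminus\{\ell\}$}
\STATE $Z_i\gets\mathbf{Test}(\{\ell\},\{i\},\eta_k,2^{-k})$.
\STATE Move the signed weight $w_i(Z_i-\eta_k)/(1-\eta_k)$ from $i$ to $\ell$. If $Z_i=1$, delete $i$ from $A$.
\ENDFOR
\ENDFOR
\STATE \textbf{Return} the arm left in $A$.
\end{algorithmic}
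\end{algorithm}

\begin{proposition}\label{P:race}
The vector $w$ is always a probability vector. Let $S_k$ be drawn from $w$ after phase $k$, with $w$ frozen at termination, so that $S_0$ is a random guess. On every instance, $H(D_{S_k})$ is stochastically nondecreasing in $k$. If the best arm is unique, then with probability at least $1-\delta$ the algorithm returns it and
\[
T=O\left(\sum_{i=1}^m n_H\Big(\frac{\delta}{m\log^2(8/\Delta_i)},\frac{\Delta_i}8\Big)\right).
\]
\end{proposition}

\subsection{Cut framework}

To treat tied arms alike, we look for a set of good arms that is separated from the remaining arms by a gap. Algorithm~\ref{Alg:cut} finds one by bisection. It estimates only a few arms with high accuracy.

\begin{algorithm}[h]
\caption{$\mathbf{Cut}(\epsilon,\eta)$; each estimate has error probability $\eta/(3m)$}\label{Alg:cut}
\begin{algorithmic}[1]
\STATE \textbf{Init:} $K=\lfloor\log_2m\rfloor+1$, $\rho=2^{-K}\epsilon/10$, $A=[m]$, $U=\emptyset$.
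\STATE Estimate all arms within $\epsilon/8$. With $\hat h$ the largest estimate, set $[x,y]=[\hat h-3\epsilon/4,\hat h-\epsilon/4]$.
\FOR{$j=K-1,\dots,0$}
\STATE Estimate each arm of $A$ within $\rho_j=(3/2)^j\rho$.
\STATE Let $c=(x+y)/2$, and let $A^+$ consist of the arms of $A$ with estimate at least $c$.
\STATE If $|A^+|\le|A|/2$, set $A\gets A^+$ and $x\gets c+\rho_j$.
\STATE Otherwise set $U\gets U\cup A^+$, $A\gets A\setminus A^+$ and $y\gets c-\rho_j$.
\ENDFOR
\STATE \textbf{Return} $U$, or $[m]$ if $U$ is empty.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{P:cut}
Let $\epsilon\le1$. Algorithm~\ref{Alg:cut} always uses $O(n_H(\eta/m,\epsilon/(20m)))$ pulls. With probability at least $1-\eta$, every arm of $U$ is $\epsilon$-optimal and exceeds every arm outside $U$ by at least $\epsilon/(20m)$.
\end{proposition}

\section{Guarantees for Different Types of Budgets}

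\subsection{The case of a fixed budget}

Let $m=2$, and let $\Phi$ be the simplex of all laws on a finite set, in affine coordinates. A policy has \emph{linear advantage} if, for some $c>0$,
\[
\pi_i\ge\tfrac12+c\,(H(D_i)-H(D_j))\quad\text{whenever } \{i,j\}=\{1,2\}\text{ and }H(D_i)\ge H(D_j).
\]
The one-pull policy for means has this property. The functionals with a fixed-sample unbiased estimator are the polynomials. Comparison allows one division in addition.

\begin{theorem}\label{T:fixed}
Let $H$ be nonconstant with connected level sets. A policy with bounded $T$ and linear advantage exists if and only if $H=h(R_1/R_2)$, where $R_1,R_2$ are polynomials, $R_2>0$ on $\Phi$, and $h$ is strictly increasing and Lipschitz.
\end{theorem}

\begin{proof}
For polynomials $R_1,R_2$, write $\Omega(p,q)=R_1(p)R_2(q)-R_2(p)R_1(q)$. This has a bounded unbiased estimator $\hat\Omega$ from a fixed number of pulls. If $H$ has the stated form, output arm $1$ with probability $\frac12+\kappa\hat\Omega$ for a small $\kappa>0$. This gives linear advantage, because
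\begin{equation}\label{E:omega}
\Omega(p,q)=R_2(p)R_2(q)\Big(\frac{R_1}{R_2}(p)-\frac{R_1}{R_2}(q)\Big).
\end{equation}

Conversely, take such a policy and put $\phi(p,q)=\pi_1(p,q)-\pi_1(q,p)$. This is a skew-symmetric polynomial. On $\Phi^2$ it vanishes exactly at ties, and $|\phi(p,q)|\ge2c|H(p)-H(q)|$.

\emph{Step 1: the diagonal factor.} Let $\nabla_1$ be the gradient in $p$. If $\nabla_1\phi(q,q)\equiv0$, then $|H(p)-H(q)|=O(|p-q|^2)$ and $H$ is constant. So $\nabla_1\phi(q,q)\not\equiv0$. Write $\phi=\psi\chi$, where $\psi$ is a real irreducible factor with $\psi(q,q)\equiv0$. Then
\[
\nabla_1\phi(q,q)=\chi(q,q)\,\nabla_1\psi(q,q),
\]
and neither factor on the right is identically zero. Hence $\psi$ is the only irreducible factor that vanishes on the diagonal, and skew-symmetry gives $\psi(q,p)=\pm\psi(p,q)$.

\emph{Step 2: its fibres are irreducible.} By Gauss's lemma, $\psi$ is irreducible as a polynomial in $p$ over the field $\R(q)$. Its factors over the algebraic closure are conjugate, so all of them vanish at the $\R(q)$-rational point $p=q$. The gradient there is nonzero, so there is only one factor. By the Bertini--Noether theorem (Appendix~\ref{App:tools}), $\psi(\cdot,q)$ is irreducible for all $q$ outside a proper algebraic set. Choose an open ball $W\subset\Phi$ that avoids this set and such that $\chi\ne0$ and $\nabla_1\psi\ne0$ on $W^2$. On $W^2$, the zeros of $\psi$ are exactly the ties.

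\emph{Step 3: transitivity.} Suppose a real irreducible polynomial has a zero with nonzero gradient. Then it divides every polynomial that vanishes on its real zeros near that point, since the common zeros of coprime polynomials have codimension at least two.

If $q,q'\in W$ are tied, then $\psi(\cdot,q)$ and $\psi(\cdot,q')$ have the same zeros in $W$, so they are proportional. Fix $p_1,p_2\in W$ with $\psi(p_1,p_2)\ne0$, and set $R_j=\psi(p_j,\cdot)$. The corresponding $\Omega$ vanishes at all ties in $W^2$, so $\psi$ divides $\Omega$. Also $\Omega(p_2,p_1)=\psi(p_1,p_2)\psi(p_2,p_1)\ne0$. The degrees of $\Omega$ in $p$ and in $q$ are at most $\deg_q\psi=\deg_p\psi$. Thus $\Omega$ is a nonzero constant multiple of $\psi$, and for some $C$,
\begin{equation}\label{E:lip}
|H(p)-H(q)|\le C|\Omega(p,q)|\quad\text{on }\Phi^2 .
\end{equation}

\emph{Step 4: monotonicity.} By \eqref{E:lip}, $R_1$ and $R_2$ have no common zero in $\Phi$. It also follows that $H=h\circ R$, where $R=[R_1:R_2]$ maps $\Phi$ to the real projective line and $h$ is continuous on its image. Each set $h^{-1}(t)=R(H^{-1}(t))$ is connected. If it contained an open arc, then $H$ would be constant on a nonempty open set, forcing $\phi\equiv0$. So $h$ is injective.

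A circle has no continuous injection into $\R$, so $R$ omits a point. After an invertible linear change of $(R_1,R_2)$, we therefore have $R_2>0$ on $\Phi$, with $h$ strictly increasing in $R_1/R_2$. By \eqref{E:omega} and \eqref{E:lip}, $h$ is Lipschitz.
\end{proof}

\subsection{The case of a random budget}

Both of our lower bounds rest on the following lemma.

\begin{lemma}\label{L:prop}
Let each arm move along a segment $D_i(s)$, possibly constant. Let $f(s)=\E_{D(s)}[c(S)]$, where $|c|\le1$. Let $a>0$, $n\ge1$ and $x\in[0,1/4]$. Suppose that $\Pr_{D(s)}[T>n]\le e^{-a}$ for all $s$, and that $|f|\le e^{-a}$ on $[-1/4,x]$. Then
\[
|f|\le3e^{-2a/3}\quad\text{on }\Big[-\tfrac14,\ x+\tfrac1{64}\min\big(\sqrt{a/n},\tfrac14\big)\Big].
\]
\end{lemma}

\begin{theorem}\label{T:random}
Let $m\ge2$, and let $N$ be any random positive integer.
\begin{itemize}
\item[(a)] If $J(N)<\infty$ and Assumption~\ref{A} holds, then some strictly order-preserving policy fits $N$. It draws its number of pulls before seeing any data.
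\item[(b)] Suppose that $J(N)=\infty$ and that $H$ has a fork. If a policy fits $N$ and has $\pi_{i^*}\ge1/m$ whenever the best arm is unique, then $\pi_{i^*}=1/m$ on $(P_s,Q_s,\dots,Q_s)$ for all $s\in(0,1/4]$. In particular, no policy that fits $N$ beats guessing.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\omega(n)=\log(1/\Pr[N>n])$. For $l\ge0$ let
\[
\nu_l=\min\{n\ge1:\omega(n)\ge2^l\},\qquad y_l=\sqrt{2^l/\nu_l}.
\]
Then $\Pr[N>\nu_l]\le e^{-2^l}<\Pr[N\ge\nu_l]$. Since $\nu^{-1/2}\asymp\sum_{n\ge\nu}n^{-3/2}$,
\[
\sum_ly_l\asymp\sum_nn^{-3/2}\sum_{l:\,2^l\le\omega(n)}2^{l/2}.
\]
The inner sum lies between $\sqrt{\omega(n)/2}-1$ and $4\sqrt{\omega(n)}$. So $J(N)<\infty$ if and only if $\sum_ly_l<\infty$.

(a) Here $\nu_l\to\infty$. Choose $k_0\ge3$ with $\nu_{k_0}\ge m$ and $d(1)\le2^{k_0}$. Choose $b_k\to0$ with $d(b_k)\le2^k$ for $k\ge k_0$. Let test $k$ be Algorithm~\ref{Alg:test} with
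\[
b=b_k,\qquad n_l=\lfloor\nu_{k+l}/m\rfloor,\qquad q_l=e^{-2^{k+l}}.
\]
Its parameters satisfy $\eta_k<1/4$ and $\sigma_k\le C_m\sum_{l\ge k}y_l\to0$, where $C_m$ depends only on $m$.

The policy picks an index $k\ge k_0$ with probability $2^{-k}e^{-2^k}$. With the remaining probability it guesses without pulling. Given $k$, it draws a uniformly random nonempty proper subset $U$ and runs test $k$ on $(U,[m]\setminus U)$. It then outputs arm $i$ with probability
\[
\frac1m+\frac{Z-\eta_k}{m}\Big(\frac{\I[i\in U]}{|U|}-\frac1m\Big).
\]
These numbers are nonnegative and sum to one. By Proposition~\ref{P:test},
\[
\pi_i-\pi_j=\sum_{k,U}c_{k,U}\,g_{k,U}\,(\I[i\in U]-\I[j\in U])
\]
with constants $c_{k,U}>0$. We have $g_{k,U}=0$ unless every arm of $U$ is strictly better than every arm outside it. So all terms are nonnegative when $H(D_i)\ge H(D_j)$. If $H(D_i)>H(D_j)$, take $U=\{i':H(D_{i'})\ge H(D_i)\}$. For large $k$ its gap exceeds $2b_k+4\sigma_k$, and its term is positive.

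It remains to check the budget. A run with $k+L=j$ uses at most $\nu_j$ pulls, and such runs have probability at most $\sum_{k\ge3}2^{-k}e^{-2^j}=e^{-2^j}/4$. Given $n$, let $j$ be the least index with $\nu_j>n$. Then
\[
\Pr[T>n]\le\tfrac14\sum_{j'\ge j}e^{-2^{j'}}\le e^{-2^j}<\Pr[N\ge\nu_j]\le\Pr[N>n].
\]

(b) Let $f(s)=\pi_1(P_s,Q_s,\dots,Q_s)-1/m$. Each $\pi_i$ is continuous in the segment parameters of the arms, being the uniform limit of the polynomials $\Pr[S=i,\,T\le n]$. For $s<0$ all arms are tied, and a small increase in the parameter of arm $i$ makes it the unique best arm. By continuity $\pi_i\ge1/m$ for every $i$. Hence $f=0$ on $[-1,0]$.

Fix $3\le k\le K$. Apply Lemma~\ref{L:prop} with $(a,n)=(2^l,\nu_l)$ for $l=K,K-1,\dots,k$, starting at $x=0$ and stopping early if $x$ passes $1/4$. Since $3e^{-2a/3}\le e^{-a/2}$ for $a\ge8$, each step supplies the hypothesis of the next. We obtain
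\[
|f(s)|\le e^{-2^{k-1}}\quad\text{for }0\le s\le\min\Big(\frac14,\ \frac1{64}\sum_{l=k}^K\min(y_l,\tfrac14)\Big).
\]
The series diverges. Letting $K\to\infty$ and then $k\to\infty$ gives $f=0$ on $[0,1/4]$.
\end{proof}

\begin{corollary}\label{C:random}
Suppose that $H$ satisfies Assumption~\ref{A} and has a fork. Then a budget with $\Pr[N>n]=\exp(-n/\log^\alpha n)$ for large $n$ allows the player to beat guessing if and only if $\alpha>2$. No bounded, Poisson or geometric budget does.
\end{corollary}

The instance $s=1/4$ in part (b) does not depend on $N$. So any fixed-budget policy that does better than chance on this one instance must do strictly worse than chance on another, however large its budget is.

\subsection{The case of a high-probability budget}

We now measure cost as in \cite{WC}, by a bound on $T$ that holds with probability $1-\delta$.

\begin{theorem}\label{T:pac}
Let $m\ge2$ and $\epsilon,\delta\in(0,1)$.
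\begin{itemize}
\item[(a)] Under Assumption~\ref{A}, there is an order-preserving $(\epsilon,\delta,n)$-PAC policy with
\[
n=O\big(n_H(\delta/m,\ \epsilon/(20m))\big).
\]
\item[(b)] In the three-point problem, let $\epsilon\le10^{-5}$ and $\delta\le(2m)^{-3}$. Suppose that an $(\epsilon,\delta,n)$-PAC policy has $|\pi_i-\pi_j|\le\delta$ whenever $H(D_i)=H(D_j)$. Then
\[
n\ge\frac{m^2\log(1/\delta)}{(7680\,\epsilon)^2}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Set $\eta=\delta/(12m)$, $\kappa=\delta/2$ and $C=(1-\kappa)m/\kappa$. Let $\alpha_U$ be the probability that $\mathbf{Cut}(\epsilon,\eta)$ returns $U$. For $U\ne[m]$, let $g_U$ be the quantity of Proposition~\ref{P:test} for $\mathbf{Test}(U,[m]\setminus U,\eta,\epsilon/(20m))$. Put $g_{[m]}=1$ and
\[
p_i=\sum_{U\ni i}\frac{\alpha_U(1-g_U)}{|U|}.
\]
Propositions~\ref{P:test} and~\ref{P:cut} give $p_i\le3\eta$, so $Cp_i\le1/2$.

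We can toss a coin of bias $(1-\eta)p_i$. To do so, run $\mathbf{Cut}$, and declare heads if $U\ne[m]$, the test on $U$ returns $0$, and a uniform member of $U$ equals $i$. The linear Bernoulli factory (Appendix~\ref{App:tools}) turns independent copies of this coin into a coin of bias $Cp_i$.

With probability $1-\kappa$, the policy runs $\mathbf{Cut}$ and outputs a uniform member of $U$. Otherwise it picks a uniform arm $i$ and tosses the $Cp_i$ coin. It outputs $i$ on tails, and an independent uniform arm on heads. Therefore
\[
\pi_i=(1-\kappa)\sum_{U\ni i}\frac{\alpha_U}{|U|}+\frac\kappa m(1-Cp_i)+\frac{\kappa C}{m^2}\sum_jp_j
=(1-\kappa)\sum_{U\ni i}\frac{\alpha_Ug_U}{|U|}+\gamma,
\]
where $\gamma$ does not depend on $i$. If $g_U>0$, $j\in U$ and $H(D_i)\ge H(D_j)$, then $i\in U$. So the policy is order-preserving. With probability at least $1-\kappa-\eta\ge1-\delta$, it takes the first branch and $\mathbf{Cut}$ succeeds. Proposition~\ref{P:cut} gives the bound on $n$.

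(b) Let $r=\lfloor m/2\rfloor$, $t=2\epsilon/r$, $s=20t$ and $h_k=1/10+kt$. Then $s\le120\epsilon/m<1/256$. Using \eqref{E:fork}, take
\[
D_{2k-1}=P_s^{h_k},\qquad D_{2k}=Q_s^{h_k}\qquad(k=1,\dots,r).
\]
If $m$ is odd, let $D_m=D_{m-1}$. Arm $2k-1$ has reward $-h_{k-1}$ and arm $2k$ has reward $-h_k$. Thus arms $2k$ and $2k+1$ are tied, which gives $|\pi_{2k}-\pi_{2k+1}|\le\delta$. Arm $m$ is $2\epsilon$ below the best, which gives $\pi_m\le\delta$.

Suppose that the claimed bound fails, and put $a=\log(1/\delta)$. Then $s\le\frac1{64}\min(\sqrt{a/n},1/4)$. Fix $k$, and move only arms $2k-1$ and $2k$ along their fork. The function $f=\pi_{2k-1}-\pi_{2k}$ satisfies $|f|\le\delta$ on $[-1,0]$, where these two arms are tied. Lemma~\ref{L:prop} with $x=0$ gives $|\pi_{2k-1}-\pi_{2k}|\le3\delta^{2/3}$ on our instance.

Summing along the chain, $\pi_i\le3m\delta^{2/3}$ for every $i$. Hence $1=\sum_i\pi_i\le3m^2\delta^{2/3}\le3/4$, a contradiction.
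\end{proof}

\begin{corollary}\label{C:pac}
In the three-point problem with $\epsilon\le10^{-5}$ and $\delta\le(2m)^{-3}$, the optimal budget of an order-preserving PAC policy is $\Theta(m^2\epsilon^{-2}\log(1/\delta))$.
\end{corollary}

Without order preservation, estimating every arm costs only $O(m\epsilon^{-2}\log(1/\delta))$ in this range. For means in $[0,1]$, this smaller budget suffices even with order preservation. Round each observation to a bit with the same mean, pull all arms equally often, and output the largest count with random tie-breaking. This rule is symmetric, and by coupling $\pi_i$ is nondecreasing in the mean of arm $i$ and nonincreasing in the other means. Swapping two means shows that it is order-preserving.

\section{Applications of the Results}

We check that $J(N)<\infty$ is the exact condition for beating guessing in each application of \cite{WC}.

\subsection{The largest $\tau$-quantile}

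Let $\tau\in(0,1)$, and let $\Phi$ consist of the laws on $[0,1]$ with Lipschitz density at least $1/2$. The $\tau$-quantile is $2$-Lipschitz on $\Phi$ for the Kolmogorov--Smirnov distance, so Assumption~\ref{A} holds after rescaling. For a small $\kappa>0$, give $Q_s$ and $P_s$ the distribution functions
\[
F_s(x)=x-\kappa sx(1-x)\quad\text{and}\quad F_s(x)-\kappa(x-\tau)_+^2(1-x),
\]
respectively. The quantile of $Q_s$ increases strictly in $s$ and equals $\tau$ at $s=0$. The two functions agree on $[0,\tau]$, and the second is smaller on $(\tau,1)$. So this is a fork.

\subsection{The closest distribution to a target}

Equation~\eqref{E:fork} is a fork for both the total variation and the Kolmogorov--Smirnov distance, so Corollaries~\ref{C:random} and~\ref{C:pac} hold for both. Kolmogorov--Smirnov rewards have the same sample complexity bounds as means in \cite{WC}. Order preservation separates the two by a factor of $m$. The squared Euclidean distance to a target is a polynomial, so for it a fixed budget gives linear advantage.

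\subsection{The most Gaussian distribution}

Let $H(D)$ be minus the total variation distance between $D$ and the Gaussian with the same mean and variance. Let $\Phi$ be the class of Lipschitz densities with exponential tails, with constants large enough to contain the densities below. Take a small nonzero smooth function $v_1$ with compact support whose moments of orders $0,1,2$ vanish. Let $v_2$ be a translate with disjoint support. With $\varphi$ the standard normal density, let $P_s$ and $Q_s$ have densities
\[
\varphi+(1-s)v_1\quad\text{and}\quad\varphi+v_1+sv_2 .
\]
Both have mean $0$ and variance $1$. With $c=\|v_1\|_1/2$, their rewards are $-c(1-s)$ and $-c(1+|s|)$. So this is a fork.

For sufficiency, note that $H$ is bounded and uniformly continuous in total variation on $\Phi$, because second moments are uniformly integrable and variances are bounded below. Hence, for each $b$, Assumption~\ref{A}(i) holds with a finite factor $B_b$ in front of the seminorm. Put the same factor in the definitions of $H_b$ and $r_l$. Proposition~\ref{P:test} then holds with $B_b\sigma$ in place of $\sigma$. The proof of Theorem~\ref{T:random}(a) applies once $b_k\to0$ slowly enough that $B_{b_k}\sum_{l\ge k}y_l\to0$.

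\section{Future Work}

The lower bound of Theorem~\ref{T:pac} needs $\delta$ to be polynomially small in $m$. We do not know the price of order preservation for constant $\delta$, or when cost is measured by $\E T$. Theorem~\ref{T:fixed} assumes linear advantage, and a similar description for arbitrary positive advantage remains open. Finally, our results count pulls only. Algorithm~\ref{Alg:test} averages over reorderings, and an efficient implementation for specific rewards would be useful.

\appendix

\section{Proofs of Propositions and Lemmas}\label{App}

\subsection{Proof of Lemma~\ref{L:conc}}

For i.i.d.\ draws and $\lambda\ge0$, bounded differences and Assumption~\ref{A}(ii) give
\[
\E\exp(\lambda\|\hat P_n-P\|_b)\le\exp\big(\lambda\sqrt{d(b)/n}+\lambda^2/(8n)\big).
\]
The same bound holds without replacement, by Hoeffding's comparison \cite{Hoe}. Indeed, draw $n$ indices with replacement, and extend the set of distinct indices uniformly to a set $I$ of size $n$. Then $I$ is uniform. Given $I$, each of its elements has expected multiplicity one, so Jensen's inequality applies. Markov's inequality with $\lambda=4nt$ finishes the proof. \qed

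\subsection{Proof of Proposition~\ref{P:test}}

If $Y_{l-1}-Y_l=1$, then $\hat\Gamma_{l-1}-\hat\Gamma_l>r_{l-1}-r_l=2s_{l-1}$. So for some arm, the empirical laws of the first $n_{l-1}$ and the first $n_l$ observations are more than $s_{l-1}$ apart. Under a random reordering, the former observations are drawn without replacement from the latter. Lemma~\ref{L:conc} and a union bound give $0\le W_l\le q_l$ for \emph{every} data set. Thus the algorithm is well defined.

By exchangeability, $\E W_l=\E Y_{l-1}-\E Y_l$. Put $g=\lim_l\E Y_l=\E Y_0-\sum_{l\ge1}\E W_l$. Then
\[
\Pr[Z=1]=(1-\eta)\E Y_0+\sum_{l\ge1}\big(q_l-(1-\eta)\E W_l\big)=\eta+(1-\eta)g .
\]
Since $H-b\le H_b\le H$ on $\Phi$, Lemma~\ref{L:conc} also gives $\Pr[|\hat\Gamma_l-\Gamma|>b+2s_l]\le q_{l+1}$. If $\Gamma\le0$, then $\E Y_l\le\Pr[\hat\Gamma_l>r_l]\le q_{l+1}\to0$, so $g=0$. If $\Gamma>2b+4\sigma$, then $\Gamma-b-2s_0>r_0$. So $\E Y_0\ge1-q_1$, and $g\ge1-q_1-\eta\ge1-2\eta$. \qed

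\subsection{Proof of Proposition~\ref{P:race}}

The total weight stays equal to one. An arm other than the leader either is deleted with weight zero or gains weight. The leader of phase $k$ loses at most $\eta_k/(1-\eta_k)\le2\eta_k$, and $\sum_k2\eta_k<1/m$. By induction, all surviving weights remain positive.

Let $u$ be nondecreasing. Condition on the past and on the leader $\ell$. By Proposition~\ref{P:test}, the expected change of $\sum_iw_iu(H(D_i))$ during the phase is
\[
\sum_{i\in A\setminus\{\ell\}}w_i\,g_i\,\big(u(H(D_\ell))-u(H(D_i))\big),
\]
where $g_i=0$ unless $H(D_\ell)>H(D_i)$. This is nonnegative, which proves stochastic monotonicity.

Call phase $k$ bad for an arm if its estimate fails, or its test draws $L\ne0$, or its test errs. An error means $Z=1$ when $\Gamma\le0$, or $Z=0$ when $\Gamma\ge2^{-k}$. A bad phase has probability at most $4\eta_k$ per arm, and $\sum_k4m\eta_k<\delta$.

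Suppose that no phase is bad. Then $i^*$ is never deleted, and the leader of phase $k$ is within $2\cdot2^{-k}$ of the best. So each $i\ne i^*$ is deleted by phase $k_i=\lceil\log_2(3/\Delta_i)\rceil$, and the run ends by phase $k_{i^*}$. Charge each test to the arm that is not the leader. Arm $i$ is then charged $O(n_H(\eta_k,2^{-k}))$ pulls in each phase $k\le k_i$. These bounds grow at least geometrically, and $2^{-k_i}\ge\Delta_i/8$. Summing over the arms gives the result. \qed

\subsection{Proof of Proposition~\ref{P:cut}}

We have $m<2^K\le2m$, so $\epsilon/(20m)\le\rho\le\epsilon/(10m)$. Each stage at least halves $|A|$. Thus stage $j$ has fewer than $2^{j+1}$ active arms, none is active at the end, and at most $3m$ estimates are made. Since $d$ is nonincreasing,
\[
\sum_j2^{j+1}n_H\Big(\frac\eta{3m},\rho_j\Big)\le\sum_j2^{j+1}\Big(\frac49\Big)^jn_H\Big(\frac\eta{3m},\rho\Big)\le18\,n_H\Big(\frac\eta{3m},\rho\Big).
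\]
For the initial estimates, $m\,n_H(\eta/(3m),\epsilon/8)\le n_H(\eta/(3m),\rho)$. This proves the bound on pulls.

Stage $j$ replaces the length $y-x$ by $(y-x)/2-\rho_j$. The final length is
\[
2^{-K}\epsilon/2-\sum_j2^{-j}\rho_j\ge5\rho-4\rho=\rho .
\]
Hence all lengths are positive, and the intervals are nested.

With probability at least $1-\eta$, all estimates are accurate. Then the initial interval lies in $[H^*-\epsilon,H^*)$, where $H^*=\max_iH(D_i)$. An arm placed in $U$ has reward at least the new $y$, and a discarded arm has reward at most the new $x$. So $U$ contains every best arm, all its arms are $\epsilon$-optimal, and the final interval separates it from the other arms. \qed

\subsection{Proof of Lemma~\ref{L:prop}}

Simulate the $t$-th pull, of arm $i$ say, by drawing an independent sign $\xi_t$ with mean $s$ and then sampling from $D_i(\xi_t)$. Given $\xi_1,\dots,\xi_n$, the law of the first $n$ steps does not depend on $s$. Therefore
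\[
f_n(s):=\E_{D(s)}\big[c(S)\I[T\le n]\big]=\sum_{\xi\in\{\pm1\}^n}c_\xi\prod_{t=1}^n\frac{1+s\xi_t}2,\qquad|c_\xi|\le1,
\]
and $|f-f_n|\le e^{-a}$ on $[-1,1]$. For $z=u+iv$ with $|u|\le1/2$, we have $|1\pm z|\le1\pm u+v^2$. So
\[
|f_n(z)|\le\Big(\frac{|1+z|+|1-z|}2\Big)^n\le e^{nv^2}.
\]
Let $R=\min(\sqrt{a/n},1/4)$. Then $|f_n|\le e^a$ on the disc $|z-x|\le R$, and $|f_n|\le2e^{-a}$ on the radius $[x-R,x]$.

On the disc slit along this radius, the harmonic measure of the circle is
\[
\theta(z)=\tfrac4\pi\operatorname{Re}\arctan\sqrt{(z-x)/R}.
\]
Indeed, this function is bounded and harmonic, with boundary values $0$ on the slit and $1$ on the circle. For $0<t\le R/64$ we have $\theta=\theta(x+t)\le1/(2\pi)<1/6$. The two-constants theorem gives
\[
|f_n(x+t)|\le(2e^{-a})^{1-\theta}e^{a\theta}\le2e^{-2a/3}.
\]
Adding the truncation error $e^{-a}$ proves the lemma. \qed

\section{Cited Results}\label{App:tools}

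\paragraph{Bounded differences \cite{McD}.} Let $Z$ be a function of $n$ independent variables that changes by at most $1/n$ when one of them changes. Then $\E e^{\lambda(Z-\E Z)}\le e^{\lambda^2/(8n)}$.

\paragraph{DKW inequality \cite{Mas}.} The empirical distribution function $F_n$ of $n$ i.i.d.\ draws from $F$ satisfies $\Pr[\sup_x|F_n(x)-F(x)|>t]\le2e^{-2nt^2}$.

\paragraph{Two-constants theorem \cite{Ran}.} Let $p$ be a polynomial and $O$ a bounded plane domain. Suppose that $|p|\le M_1$ on a Borel set $E\subset\partial O$ and $|p|\le M_0$ on $\partial O\setminus E$. Then $|p(z)|\le M_0^{1-\theta}M_1^{\theta}$ for $z\in O$, where $\theta$ is the harmonic measure of $E$ at $z$.

\paragraph{Linear Bernoulli factory \cite{Hub}.} For each $C>1$ there is a randomized algorithm that reads i.i.d.\ Bernoulli$(p)$ bits and, for every $p\in[0,1/(2C)]$, halts almost surely and outputs a Bernoulli$(Cp)$ bit.

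\paragraph{Bertini--Noether theorem \cite{FJ}.} Suppose that $\psi\in\R[p,q]$ is irreducible as a polynomial in $p$ over the algebraic closure of $\R(q)$. Then there is a nonzero $e\in\R[q]$ such that $\psi(\cdot,q)$ is irreducible over $\mathbb C$ whenever $e(q)\ne0$.

\end{document}
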